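# Separation Margin of Graph Neural Networks: Tight Precision Bounds via Nearly Cospectral Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph Neural Networks (GNNs) with white inputs are known to distinguish any two graphs with different eigenvalues. In this paper we ask whether they can do so with a useful margin, and show that in the worst case they cannot. For graphs with $N$ nodes, the margin that a stable filter can guarantee is exactly $N^{-(1/2+o(1))N}$. For maximum degree $d$, anywhere between a large constant and $N/\log^3N$, it is $(\Theta(\sqrt d))^{-N}$. The same formulas give the smallest nonzero distance between the spectra of two graphs. Adding any number of nonlinear message-passing layers can at best halve the exponent. Our examples are simple unweighted graphs whose adjacency matrix, in a Fourier basis, is essentially one long disordered ring. Reversing the sign of one link moves every eigenvalue of the ring, but only by about the least amount that integrality allows.

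## 1. Introduction

Message-passing GNNs with constant inputs are bounded by the Weisfeiler-Lehman (WL) algorithm (Xu et al., 2019; Morris et al., 2019). Kanatsoulis & Ribeiro (2022) showed how to pass this bound without losing equivariance. They feed a graph filter with white noise and measure the variance at each node. The resulting features count closed walks, and they separate every pair of graphs with different spectra.

That theorem is qualitative. Its proof interpolates a filter that isolates one eigenvalue, with no control on the slope of the frequency response. The slope matters, because it governs the stability of a GNN (Gama et al., 2020). Kanatsoulis and Ribeiro note the tension between stability and discriminability, and suggest that the nonlinearities resolve it. This leads to the following question.

**Problem definition:** *Two graphs on $N$ nodes have different eigenvalues. How far apart can a stable GNN with white input be guaranteed to place them, and how much do further layers help?*

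A small margin requires all eigenvalues of the two graphs to be close at once, and the spectral information at every node must be close too. The usual hard examples do not have this property. For instance, the sorted spectra of a cycle and of two cycles of half its length are at $\ell_1$ distance $4$, whatever the length.

We prove the following.

- **(C1)** For non-cospectral graphs of average degree at most $d$, some $1$-Lipschitz filter attains margin $(2\sqrt d)^{-N}$.
- **(C2)** This is optimal up to the constant $2$. We construct non-cospectral graphs of maximum degree at most $d$ on which no such filter attains more than $(C/\sqrt d)^N$. This is our main result.
- **(C3)** Consequently, the smallest nonzero spectral distance between $N$-node graphs is $N^{-(1/2+o(1))N}$.
- **(C4)** With arbitrary message-passing layers on top, the margin can still be as small as $(C/\sqrt d)^{N/2}$ times the Lipschitz gain of the network.

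**Related work:** Recent limitations of spectral GNNs concern exact indistinguishability. Hordan et al. (2026) and Maehara (2026) give hard instances with simple spectrum, and Flora et al. (2026) study truncated walk and eigenvector features. We allow filters of any length, on pairs that the architecture provably does distinguish. Jin et al. (2023) and Peng et al. (2026) construct graphs that random walks confuse although their spectra are far apart. We need the spectra themselves to be close.

**Nearly cospectral graphs:** The closest literature is on the spectral distance of Jovanović & Stanić (2012) and on Brualdi's cospectrality problems (Stevanović, 2007), where the nearest spectrum has been found for special families (Abdollahi & Oboudi, 2014; Abdollahi & Zakeri, 2019). We know of no published family whose spectral distance is nonzero and even exponentially small. Extremal results do exist for individual spectral quantities. Alon & Vu (1997) construct invertible $0/1$ matrices with a singular value of size $N^{-(1/2+o(1))N}$. Abrams et al. (2022) construct nonsymmetric $0/1$ matrices with two eigenvalues $2^{-\Omega(N^2)}$ apart. Neither construction controls the whole spectrum.

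**Origin of the tools:** The insensitivity of a disordered ring to its boundary condition goes back to Edwards & Thouless (1972). Our proof adapts two ideas from localization theory: the exclusion of double resonances (von Dreifus & Klein, 1989) and the avalanche principle (Goldstein & Schlag, 2001). We prove the versions we need. Fourier transforms have been used before to turn graphs of solvable groups into Schrödinger operators (Martin & Valette, 2000; Kotowski & Virág, 2017). We also use a bent function (Rothaus, 1976), two-fold lifts (Bilu & Linial, 2006), and, for (C1), the classical resultant argument for root separation.

## 2. On the separation margin of GNNs

All graphs are simple, undirected and unweighted. Logarithms are binary, and $C$ denotes an absolute constant that may change between statements. Let $\mathcal G,\hat{\mathcal G}$ have $N$ nodes, adjacency matrices $S,\hat S$, and sorted eigenvalues $\lambda_i,\hat\lambda_i$. Their *spectral distance* is
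$$\operatorname{dist}(\mathcal G,\hat{\mathcal G})=\sum_{i=1}^N|\lambda_i-\hat\lambda_i| .$$
The hypothesis of Kanatsoulis & Ribeiro (2022) can be written as follows.

**Assumption 2.1.** The graphs are not cospectral, i.e., $\operatorname{dist}(\mathcal G,\hat{\mathcal G})>0$.

A graph filter of length $K$ is $h(S)=\sum_{k<K}h_kS^k$. If $\mathbb E[x]=0$ and $\mathbb E[xx^T]=I$, then
$$\operatorname{var}[h(S)x]=\operatorname{diag}h^2(S).$$
A filter with white input is therefore a special case of the *diagonal module* $y=\operatorname{diag}h(S)$.

Scaling $h$ scales any separation, so a margin needs a normalization. We use the Lipschitz constant of the frequency response and define
$$\operatorname{mar}(\mathcal G,\hat{\mathcal G})=\min_{\Pi}\ \sup_{\operatorname{Lip}(h)\le1}\big\|\operatorname{diag}h(S)-\Pi\operatorname{diag}h(\hat S)\big\|_1 ,$$
where $\Pi$ ranges over permutation matrices. The supremum is over all $1$-Lipschitz functions. It is unchanged if we allow only polynomials that are $1$-Lipschitz on a bounded interval containing both spectra, since these are uniformly dense among such functions.

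**Theorem 2.2.** *Let $\mathcal G,\hat{\mathcal G}$ have average degree at most $d$, where $d\ge1$. If Assumption 2.1 holds, then*
$$\operatorname{mar}(\mathcal G,\hat{\mathcal G})\ \ge\ \operatorname{dist}(\mathcal G,\hat{\mathcal G})\ \ge\ (2\sqrt d)^{-N}.$$
*A single diagonal module with sum pooling achieves this separation.*

For comparison, the closed-walk features $h(t)=t^k$ with $k\le N$ produce an integer gap, using a slope of up to $Nd^{N-1}$ on $[-d,d]$. Theorem 2.2, proved in Appendix B, says that roughly the square root of this slope is enough. The next section shows that the exponent cannot be lowered further.

## 3. Limitations of GNNs with white input and stable filters

**Theorem 3.1.** *There are constants $C,d_0$ such that, whenever $d_0\le d\le N/\log^3N$, there exist WL-indistinguishable graphs $\mathcal G,\hat{\mathcal G}$ with $N$ nodes and maximum degree at most $d$ for which*
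$$0<\operatorname{dist}(\mathcal G,\hat{\mathcal G})\le\operatorname{mar}(\mathcal G,\hat{\mathcal G})\le (C/\sqrt d)^{N}.$$

For a large fixed $d$, the two spectra agree to exponential accuracy. At the other end of the range we obtain the exact exponent for unrestricted graphs.

**Corollary 3.2.** *Over all pairs of $N$-node graphs that satisfy Assumption 2.1, the minimum of $\operatorname{dist}$ and the minimum of $\operatorname{mar}$ are both*
$$2^{-\frac12N\log N+O(N\log\log N)}.$$

Thus $(\frac12+o(1))N\log N$ bits of accuracy per eigenvalue are necessary and sufficient to decide cospectrality from approximate eigenvalues.

We now add depth. Consider networks of the form
$$\phi(\mathcal G)=\Psi(Y;\mathcal G),\qquad Y=[\operatorname{diag}h_1(S),\dots,\operatorname{diag}h_F(S)].\tag{1}$$
Here $\Psi$ is any composition of modules $X\mapsto\sigma(\sum_kS^kXH_k)$, other anonymous deterministic message-passing layers, skip connections, and invariant readouts. Diagonal modules take no input, so any that appear in later layers can be included in $Y$. Hence (1) covers both architectures of Kanatsoulis & Ribeiro (2022).

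The *gain* of $\phi$ is $\Gamma=\operatorname{Lip}(\Psi)\sum_f\operatorname{Lip}(h_f)$. The first factor is the Lipschitz constant of $\Psi(\cdot\,;\mathcal G)$ in the entrywise $\ell_1$ norm, and the filters are measured on $[-d,d]$.

**Theorem 3.3.** *For $N,d$ as in Theorem 3.1, there exist graphs $\mathcal G,\hat{\mathcal G}$ on the same $N$ nodes, with maximum degree at most $d$, that satisfy Assumption 2.1 and on which every network (1) obeys*
$$\|\phi(\mathcal G)-\phi(\hat{\mathcal G})\|_1\le\Gamma\,(C/\sqrt d)^{N/2}.$$

For example, let $d=\sqrt N$. If the filter bank and each layer have gain polynomial in $N$, an inverse-polynomial separation needs $\Omega(N)$ layers, however long the filters are. When the features are stored with finite precision, no continuity assumption on $\Psi$ is needed.

**Corollary 3.4.** *Replace each entry $y$ of $Y$ by $2^{-\kappa}\lfloor2^\kappa y+\omega\rfloor$, where $\omega$ is uniform on $[0,1)$ and shared by all entries and both graphs. On the pair of Theorem 3.3, with probability at least*
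$$1-2^\kappa(C/\sqrt d)^{N/2}\sum_f\operatorname{Lip}(h_f),$$
*every $\Psi$ returns identical outputs for the two graphs.*

**Remark 3.5.** It is enough to normalize the amplitude of the filter. By Markov's inequality for polynomials, a filter of length $K$ with $|h|\le1$ on $[-d,d]$ has slope at most $K^2/d$ there. On the pair of Theorem 3.1, even such filters of length $d^{N/5}$ attain a separation of at most $C^Nd^{-N/10}$.

## 4. Designing nearly cospectral graphs

Consider a weighted ring whose links have weight $1$ and whose diagonal entries are random numbers of size $\sqrt d$. One expects its eigenvectors to decay by a factor of about $\sqrt d$ per step. Reversing one link should then move the eigenvalues by about $(\sqrt d)^{-N}$.

An adjacency matrix has neither diagonal weights nor signs. Simulating them with gadgets would spend several nodes per site and lose the constant in the exponent. We instead build the ring in a Fourier basis, where nearly every dimension is a site.

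Let $q=2^k$ with $k\ge9$ odd, let $\mathbb F$ be the field with $q$ elements, and let $g$ generate $\mathbb F^\times$. The additive characters are $\chi_\xi(x)=(-1)^{\operatorname{Tr}(\xi x)}$ for $\xi\in\mathbb F$. For $A\subseteq\mathbb F$, put $\tilde A(\xi)=\sum_{a\in A}\chi_\xi(a)$. We need a set that blocks exactly one frequency.

**Lemma 4.1.** *There is a set $T\subseteq\mathbb F$ such that $\tilde T(\xi)=0$ if and only if $\xi=1$.*

Let $B,L\ge3$. The nodes are the triples $(\alpha,i,x)\in\mathbb Z_B\times\{1,\dots,L\}\times\mathbb F$. Fixing $\alpha$ gives a *block*, and fixing $(\alpha,i)$ gives a *cell*. Choose a set $A_{\alpha,i}\subseteq\mathbb F\setminus\{0\}$ for each cell and a sign $\varepsilon_\alpha$ for each block. The edges are:

- **(E1)** $(\alpha,i,x)\sim(\alpha,i,y)$ if $x+y\in A_{\alpha,i}$.
- **(E2)** $(\alpha,i,x)\sim(\alpha,i+1,x)$ for $i<L$.
- **(E3)** $(\alpha,L,x)\sim(\alpha,1,y)$ if $g^{-1}x+y\in T$.
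- **(E4)** $(\alpha,L,x)\sim(\alpha+1,1,y)$ if $\chi_1(g^{-1}x+y)=\varepsilon_\alpha$.

In $\mathcal G_+$ all signs are $+1$. In $\mathcal G_-$ the sign of the last block is $-1$, and everything else is the same.

For Theorem 3.3 we use two-sheeted versions $\mathcal G'_\pm$, with nodes $(\alpha,i,x,a)$ for $a=\pm1$. Rules (E1)–(E3) apply within each sheet, and (E4) becomes:

- **(E4′)** $(\alpha,L,x,a)\sim(\alpha+1,1,y,a')$ if $aa'\chi_1(g^{-1}x+y)=\varepsilon_\alpha$.

All four graphs have maximum degree at most $3q$.

## 5. The ring in the frequency domain

A *site* is a triple $(\alpha,i,\xi)$ with $\xi\ne0$. There are $m=BL(q-1)$ sites. We number them $1,\dots,m$ block by block, listing the pairs $(i,\xi)$ within a block in the order
$$(1,1),\dots,(L,1),\ (1,g),\dots,(L,g),\ \dots,\ (1,g^{q-2}),\dots,(L,g^{q-2}).$$
Site $j=(\alpha,i,\xi)$ carries the *potential* $V_j=\tilde A_{\alpha,i}(\xi)$. Let $b_1,\dots,b_m$ be *links* satisfying
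$$b_j\in\mathbb Z,\qquad 1\le|b_j|\le q,\qquad b_j=1\text{ unless }L\mid j.\tag{2}$$
Let $J_+$ be the symmetric $m\times m$ matrix with diagonal $(V_j)$, entry $b_j$ between sites $j$ and $j+1\pmod m$, and zeros elsewhere. Let $J_-$ be the same matrix with $b_m$ replaced by $-b_m$.

**Proposition 5.1.** *In one orthonormal basis, the adjacency matrices of $\mathcal G_\pm$ are $Q\oplus J_\pm$. The matrix $Q$ does not depend on the sign, and the links satisfy (2) and do not depend on the sets $A_{\alpha,i}$. The coordinates of a node's indicator vector on the sites are at most $q^{-1/2}$ in absolute value, and vanish outside the node's cell. The same statements hold for $\mathcal G'_\pm$.*

The next proposition is the core of the paper.

**Proposition 5.2.** *Let $q$ be larger than a suitable absolute constant. Suppose that $L=\ell^2$ and $B\ge\ell$ for an integer $\ell\ge\log m$. Fix links satisfying (2), and choose the sets $A_{\alpha,i}$ independently and uniformly. With probability at least $1-1/m$,*
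$$|h(J_+)_{uv}-h(J_-)_{uv}|\le(C/\sqrt q)^m$$
*for all $1$-Lipschitz $h$ and all sites $u,v$ in a common block.*

The potentials are discrete, and those in one cell are dependent. Moreover, the estimate must hold at every eigenvalue, with the sharp rate. Our proof uses randomness only on pairs of short arcs, where the dependence is mild, and extends to the whole ring deterministically.

Lemma 4.1 and Proposition 5.1 are proved in Appendix C, and Proposition 5.2 in Appendix D. Appendix E derives the results of Section 3.

## 6. Conclusion

We determined the worst-case margin with which the white-input and diagonal modules separate graphs with different eigenvalues, and with it the least distance between two graph spectra. No polynomial margin can be guaranteed, even for bounded degree and arbitrary depth. For deep networks our bounds leave a factor of two in the exponent. The results concern the worst case, and they do not cover networks that process each noise sample through several nonlinear layers before averaging.

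## A. Preliminaries

An *arc* is a set of fewer than $m$ cyclically consecutive sites. For an arc $I$, let $J_I$ be the corresponding tridiagonal submatrix of $J_+$, and put $D_I(z)=\det(z-J_I)$, with $D_\emptyset=1$. When working inside one arc, we renumber its sites from $1$ and write $D[a,j]$ for the determinant of the subarc $\{a,\dots,j\}$.

Expanding along the link $b_j$ gives, for $1\le j<n$,
$$D[1,n]=D[1,j]\,D[j+1,n]-b_j^2\,D[1,j-1]\,D[j+2,n].\tag{3}$$
In particular, $D_I$ does not depend on the signs of the links. The Desnanot–Jacobi identity gives, for $a<j$,
$$D[a,j]\,D[a+1,j-1]=D[a,j-1]\,D[a+1,j]-(b_a\cdots b_{j-1})^2.\tag{4}$$

Let $p_\pm(z)=\det(z-J_\pm)$ and $\beta=b_1\cdots b_m$. In the permutation expansion, only the two full rotations of the ring depend on the sign of $b_m$. Each contributes $\mp\beta$, so
$$p_--p_+=4\beta\ne0.\tag{5}$$

Two distinct sites $u,v$ are joined by two paths around the ring. Let $O_1,O_2$ be their interiors and $\beta_1,\beta_2$ the products of their links in $J$, where $J$ is $J_+$ or $J_-$. The expansion of a cofactor over paths gives
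$$\operatorname{adj}(z-J)_{uv}=\beta_1D_{O_2}(z)+\beta_2D_{O_1}(z).\tag{6}$$
The diagonal entry $\operatorname{adj}(z-J)_{uu}$ is the determinant of the arc obtained by deleting $u$.

## B. Proof of Theorem 2.2

Let $\Phi(t)=\#\{i:\lambda_i\le t\}-\#\{i:\hat\lambda_i\le t\}$. Then $\operatorname{dist}=\int|\Phi|$ and
$$\operatorname{tr}h(S)-\operatorname{tr}h(\hat S)=-\int h'\Phi .$$
The choice $h'=-\operatorname{sign}\Phi$ makes the pooled outputs differ by $\operatorname{dist}$. Pooling is unaffected by $\Pi$, so $\operatorname{mar}\ge\operatorname{dist}$.

Divide the two characteristic polynomials by their monic greatest common divisor. The quotients are coprime monic integer polynomials of a common degree $n\ge1$. Let $\mu_i,\hat\mu_i$ be their sorted roots. Removing common roots does not change $\Phi$, so $\delta:=\operatorname{dist}=\sum_{i\le n}|\mu_i-\hat\mu_i|$.

If $n=1$, then $\delta\ge1$. Otherwise, since $\operatorname{tr}S^2$ and $\operatorname{tr}\hat S^2$ are at most $Nd$,
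$$\sum_{i\ne j}(\mu_i-\hat\mu_j)^2\le4(n-1)Nd .$$
The resultant of the quotients is a nonzero integer. By the inequality of arithmetic and geometric means,
$$1\le\prod_{i,j}|\mu_i-\hat\mu_j|\le\delta^n(4Nd/n)^{n(n-1)/2}.$$
Therefore $\delta\ge(4Nd/n)^{-n/2}\ge(4d)^{-N/2}$. The last step holds because $n\ln(4Nd/n)$ is increasing for $n\le N$. $\square$

## C. Proof of Lemma 4.1 and Proposition 5.1

### C.1. The set $T$

Write $k=2t+1$, so that $t\ge4$. Identify $\mathbb F$ linearly with $\mathbb F_2^{2t}\times\mathbb F_2$ so that $\chi_1$ is $-1$ raised to the last coordinate. Take $T=(T_0\times\{0\})\cup(T_1\times\{1\})$.

The Fourier coefficients of $T$ are $\tilde T_0(\psi)\pm\tilde T_1(\psi)$, where $\psi$ ranges over the characters of $\mathbb F_2^{2t}$. The character $\chi_1$ corresponds to the trivial $\psi$ with the minus sign. It therefore suffices to have $|T_0|=|T_1|>0$ and $|\tilde T_0(\psi)|\ne|\tilde T_1(\psi)|$ for every nontrivial $\psi$.

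Let $T_0=\{(u,v)\in\mathbb F_2^t\times\mathbb F_2^t:u\cdot v=0\}$. All Fourier coefficients of $(-1)^{u\cdot v}$ are $\pm2^t$, and the trivial one is $2^t$. Hence $|T_0|=2^{2t-1}+2^{t-1}$, and $|\tilde T_0(\psi)|=2^{t-1}$ for nontrivial $\psi$.

Let $H$ be the kernel of a nontrivial character $\psi_0$. Choose a set $E$ of $2^{t-1}$ points in the complement of $H$ that affinely spans this complement. This is possible because $2^{t-1}\ge2t$. Put $T_1=H\cup E$, so that $|T_1|=|T_0|$.

We have $\tilde T_1(\psi_0)=2^{2t-1}-2^{t-1}>2^{t-1}$. Every other nontrivial $\psi$ sums to zero on $H$ and is nonconstant on $E$, so $|\tilde T_1(\psi)|<2^{t-1}$. $\square$

### C.2. The change of basis

Let $e_{\alpha,i,\xi}$ equal $q^{-1/2}\chi_\xi$ on cell $(\alpha,i)$ and zero elsewhere. These vectors form an orthonormal basis, in which the edge rules act as follows.

- (E1) is diagonal, with entries $\tilde A_{\alpha,i}(\xi)$.
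- (E2) joins $(\alpha,i,\xi)$ to $(\alpha,i+1,\xi)$ with weight $1$.
- (E3) joins $(\alpha,L,\xi)$ to $(\alpha,1,\zeta)$ with weight
$$\frac1q\sum_x\sum_{a\in T}\chi_\xi(x)\chi_\zeta(g^{-1}x+a)=\tilde T(\zeta)\,\mathbf 1[\zeta=g\xi].$$
- (E4) has biadjacency matrix $\frac12(\mathbf 1\mathbf 1^T+\varepsilon_\alpha\chi_{1/g}\chi_1^T)$. It joins $(\alpha,L,0)$ to $(\alpha+1,1,0)$ with weight $q/2$, and $(\alpha,L,g^{-1})$ to $(\alpha+1,1,1)$ with weight $\varepsilon_\alpha q/2$.

The vectors with $\xi=0$ span an invariant subspace on which the signs have no effect. This gives $Q$. By Lemma 4.1, rules (E2) and (E3) arrange the sites of each block in a path, in the order of Section 5. The link that would close this path into a cycle has weight $\tilde T(1)=0$. Rule (E4) joins the $B$ paths into the ring $J_\pm$, and (2) holds.

For $\mathcal G'_\pm$, split signals into those that are even and odd under the exchange of sheets. Rules (E1)–(E3) act on both parts as before. Rule (E4′) acts as $\mathbf 1\mathbf 1^T$ on the even part and as $\varepsilon_\alpha\chi_{1/g}\chi_1^T$ on the odd part. The odd vectors with $\xi\ne0$ thus form the ring, now with links $\varepsilon_\alpha q$ between blocks. The remaining summand does not depend on the signs.

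A node has coordinates $\pm q^{-1/2}$ on the sites of its cell, or $\pm(2q)^{-1/2}$ in the two-sheeted case, and zero on all other sites. $\square$

## D. Proof of Proposition 5.2

The hypotheses give $7q\le m\le2^\ell$. By (2), any product of links with distinct indices has absolute value between $1$ and $q^{m/L}\le2^m$. Row sums show that $\|J_\pm\|\le3q$. Hence, for complex $|z|\le4q$,
$$|D_I(z)|\le(7q)^{|I|}\le2^{\ell|I|},\qquad\text{so}\quad|D_I(z)|\le2^m\ \text{ if }|I|\le m/B.\tag{7}$$
Note that $m/B=L(q-1)$ is the number of sites in a block.

### D.1. Two potentials in one cell

**Lemma D.1.** *There are an absolute constant $C_1\ge1$ and a probability law $\nu$ on $\mathbb Z\cap[-q,q]$, with all atoms at most $C_1/\sqrt q$, such that the following holds. For a uniformly random $A\subseteq\mathbb F\setminus\{0\}$ and distinct nonzero $\xi,\zeta$,*
$$\Pr[\tilde A(\xi)=y,\ \tilde A(\zeta)=y']\le C_1\nu(y)\nu(y').$$
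*In particular, $\Pr[\tilde A(\xi)=y]\le C_1\nu(y)$.*

*Proof:* Write $\tilde A(\xi)=U+U'$, where $U$ collects the terms with $\chi_\xi(a)=\chi_\zeta(a)$. Then $\tilde A(\zeta)=U-U'$. The pair $(\chi_\xi,\chi_\zeta)$ takes each of its four values $q/4$ times on $\mathbb F$. So $U+q/4$ and $U'+q/4$ are independent fair binomial variables with $q/2-1$ and $q/2$ trials.

By the standard bound on binomial coefficients, each of $U,U'$ takes the value $u$ with probability $O(q^{-1/2}e^{-\gamma u^2/q})$, for an absolute $\gamma>0$. If $y=u+u'$ and $y'=u-u'$, then $u^2+u'^2=(y^2+y'^2)/2$. Take $\nu(y)$ proportional to $e^{-\gamma y^2/(2q)}$. Its normalizing sum is $\Theta(\sqrt q)$, and the claims follow. $\square$

### D.2. One arc at one spectral value

**Lemma D.2.** *For every $\theta\in(0,1)$ there is $c\in(0,1)$ such that the following holds for all sufficiently large $q$. Let $n\ge5$, and let $V_1,\dots,V_n$ be independent with law $\nu$. Let $b_1,\dots,b_{n-1}$ be nonzero integers, all but at most one equal to $1$. Then, for every $x\in[-4q,4q]$,*
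$$\Pr\big[\,|D[1,n](x)|\le(c\sqrt q)^n\,\big]\le\theta^n.$$

*Proof:* Put $s=\sqrt q$. Assume first that $x$ is transcendental, so that no subarc determinant vanishes. By (3), the ratios $r_j=D[1,j]/D[1,j-1]$ satisfy
$$r_1=x-V_1,\qquad r_{j+1}=x-V_{j+1}-b_j^2/r_j .$$
Define the losses
$$w_j=\begin{cases}\max(1,s/|r_j|)&\text{if }|r_j|\ge2,\\ 10s^3&\text{if }|r_j|<2,\end{cases}\qquad W=\prod_{j=1}^nw_j .$$

Given $V_1,\dots,V_{j-1}$, the probability that $|r_j|\le t$ is at most $3C_1t/s$ for every $t\ge1$. Therefore
$$\mathbb E\big[w_j^{1/3}\mid V_1,\dots,V_{j-1}\big]\le1+\int_1^\infty\frac{3C_1}{u^3}\,du+(10s^3)^{1/3}\,\frac{6C_1}{s}\le16C_1 .$$
It follows that $\mathbb E[W^{1/3}]\le(16C_1)^n$. With $M=(32C_1/\theta)^3$, Markov's inequality gives $\Pr[W>M^n]\le(\theta/2)^n$.

Next we claim that
$$|r_j|\ge2\quad\Longrightarrow\quad|D[1,j]|\ge s^j/W.\tag{8}$$
Write $D[1,j]=r_1\cdots r_j$. A factor with $|r_i|\ge1/(10q)$ satisfies $|r_i|\ge s/w_i$. If instead $|r_i|<1/(10q)$, then $i<j$. Since $|x-V_{i+1}|\le5q$,
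$$|r_ir_{i+1}|=|(x-V_{i+1})r_i-b_i^2|\ge\tfrac12\ge\frac{s^2}{w_iw_{i+1}} .$$
In this case $|r_{i+1}|\ge5q$, so the pairs $\{i,i+1\}$ that arise are disjoint. Multiplying the estimates proves (8), because all losses are at least $1$.

Apply the same argument from the other end, with ratios $r'_j=D[j,n]/D[j+1,n]$ and total loss $W'$. With probability at least $1-\theta^n$, both $W$ and $W'$ are at most $M^n$. Assume this, and take $q$ so large that $10s^3\ge M^4$. Then at most $n/4$ indices have $|r_j|<2$, and at most $n/4$ have $|r'_j|<2$.

Since $n-1>n/2+1$, some $j<n$ has $b_j=1$, $|r_j|\ge2$ and $|r'_{j+1}|\ge2$. By (3) and (8),
$$|D[1,n]|=|D[1,j]|\,|D[j+1,n]|\,\Big|1-\frac1{r_jr'_{j+1}}\Big|\ge\frac34\Big(\frac s{M^2}\Big)^n .$$

We have shown that $\Pr[\,|D[1,n](x)|<\frac34(s/M^2)^n\,]\le\theta^n$ for transcendental $x$. There are finitely many outcomes, and a strict inequality persists under small changes of $x$. So the bound holds throughout $[-4q,4q]$. Take $c=1/(2M^2)$. $\square$

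### D.3. All spectral values at once

Apply Lemma D.2 with $\theta=1/(64C_1)$, and put $\tau=c\sqrt q/2$. We take $q$ large enough that $\tau\ge256$.

A *window* is an arc $I$ with $\ell\le|I|\le L$. It meets each cell at most once, and at most one of its links differs from $1$. Call $I$ *bad at $x$* if $|D_I(x)|\le(2\tau)^{|I|}$.

**Lemma D.3.** *With probability at least $1-1/m$, there is no $x\in[-4q,4q]$ at which two disjoint windows are bad.*

*Proof:* Let $Z_I$ be the set of $x\in[-4q,4q]$ at which $I$ is bad. Its components are closed intervals, possibly single points. Their left endpoints lie among $-4q$ and the solutions of $D_I=\pm(2\tau)^{|I|}$, so there are at most $2L+1\le m$ of them. If $Z_I$ and $Z_{I'}$ intersect, one of them contains a left endpoint of the other.

Fix an ordered pair of disjoint windows $I,I'$. Apply Lemma D.1 in each of the $|I|$ cells that meet $I$, and keep the true law in the other cells. This bounds the joint law of the potentials on $I\cup I'$ by $C_1^{|I|}$ times a product probability law. Under that law, the potentials on $I$ are independent with law $\nu$, and are independent of those on $I'$.

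The endpoints of $Z_{I'}$ depend only on the potentials on $I'$. By Lemma D.2, the probability that $Z_I$ contains a left endpoint of $Z_{I'}$ is therefore at most
$$m(C_1\theta)^{|I|}\le m\,64^{-\ell}\le m^{-5}.$$
There are at most $m^4$ ordered pairs of windows, and a union bound completes the proof. $\square$

From now on we assume the conclusion of Lemma D.3. The rest of the argument is deterministic.

### D.4. From windows to the whole ring

**Lemma D.4.** *Let $x\in[-4q,4q]$. If an arc $P$ with $n\ge\ell$ sites contains no window that is bad at $x$, then $|D_P(x)|\ge\tau^n$.*

*Proof:* We use induction on $n$. If $n\le L$, then $P$ is itself a window. So let $n>L$ and $P=[1,n]$.

Consider a subarc $[a,j]$ with $n'\ge\ell+2$ sites. The product of its links has absolute value at most $q^{n'/L+1}\le4^{n'}$. By (4) and the induction hypothesis,
$$\frac{D[a,j]\,D[a+1,j-1]}{D[a,j-1]\,D[a+1,j]}=1-\epsilon_{a,j},\qquad|\epsilon_{a,j}|\le\frac{16^{n'}}{\tau^{2n'-2}}\le4^{-n'} .$$

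Put $u=n-L$ and $v=u+\ell$. Multiply these identities over $1\le a\le u$ and $v<j\le n$. Each subarc involved has at least $\ell+2$ sites, and at most $n'$ of them have exactly $n'$ sites. The left side telescopes, which gives
$$\frac{D[1,n]\,D[u+1,v]}{D[1,v]\,D[u+1,n]}\ge1-\sum_{n'\ge1}n'4^{-n'}\ge\frac12 .$$

By induction, $|D[1,v]|\ge\tau^{n-L+\ell}$. The arc $[u+1,n]$ is a window, so $|D[u+1,n]|\ge(2\tau)^L$. By (7), $|D[u+1,v]|\le2^{\ell^2}=2^L$. Hence $|D[1,n]|\ge\frac12\tau^{n+\ell}\ge\tau^n$. $\square$

**Lemma D.5.** *For every complex $z$,*
$$|p_+(z)|\ge(\tau/8)^m\min_{\lambda\in\operatorname{spec}J_+}|z-\lambda| .$$

*Proof:* Let $\lambda$ be an eigenvalue of $J_+$ nearest to $z$. Choose a window $I$ that is bad at $\lambda$, or any window if none is bad. Its complement $P$ contains no bad window. Since $\tau^L\le2^{\ell L}\le2^m$, Lemma D.4 gives
$$|D_P(\lambda)|\ge\tau^{m-L}\ge(\tau/2)^m .$$

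Let $u,v$ be the end sites of $I$. The two paths between them have as interiors $P$ and the interior of $I$. By (6) and (7),
$$|\operatorname{adj}(\lambda-J_+)_{uv}|\ge(\tau/2)^m-4^m\ge(\tau/4)^m .$$
The adjugate is nonzero, so $\lambda$ is simple. Then $\operatorname{adj}(\lambda-J_+)=p_+'(\lambda)\psi\psi^T$ for a unit eigenvector $\psi$, and thus $|p_+'(\lambda)|\ge(\tau/4)^m$.

Every other eigenvalue $\mu$ satisfies $|\lambda-\mu|\le2|z-\mu|$, by the choice of $\lambda$. Hence $|p_+(z)|\ge2^{-m}|z-\lambda|\,|p_+'(\lambda)|$. $\square$

### D.5. From determinants to filters

Fix sites $u,v$ in one block, and let $R_\pm(z)=\big((z-J_\pm)^{-1}\big)_{uv}$. If $u\ne v$, one path between them stays in the block and the other uses the link $b_m$. By (6) and (7),
$$p_\pm R_\pm=a_0\pm a_1,\qquad|a_1(z)|\le4^m\quad\text{for }|z|\le4q,$$
where the polynomials $a_0,a_1$ do not depend on the sign. If $u=v$, the same holds with $a_1=0$. Using (5), we obtain
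$$p_+\cdot(R_+-R_-)=2a_1+4\beta R_- .$$

Let $\Sigma\subset[-3q,3q]$ be the union of the two spectra, and let $\rho(z)$ be the distance from $z$ to $\Sigma$. For $z\notin\Sigma$ with $|z|\le4q$, we have $|R_-(z)|\le1/\rho(z)$ and $\rho(z)\le7q\le m$. Lemma D.5 now gives
$$|R_+(z)-R_-(z)|\le\frac{2m4^m+4\cdot2^m}{(\tau/8)^m\rho(z)^2}\le\frac{\eta}{\rho(z)^2},\qquad\eta:=(128/\tau)^m<1.\tag{9}$$

Let $\Phi(t)$ be the $(u,v)$ entry of the difference between the spectral projectors of $J_+$ and $J_-$ onto $(-\infty,t]$. Then $|\Phi|\le2$, and $\Phi$ vanishes outside $[-3q,3q]$. For $t\in[-3q,3q]\setminus\Sigma$,
$$\Phi(t)=\frac1{2\pi\mathrm i}\oint(R_+-R_-)\,dz ,$$
where the contour bounds the region $\{|z|\le4q,\ \operatorname{Re}z\le t\}$.

On the vertical part of the contour, $\rho(t+\mathrm iy)^2=\rho(t)^2+y^2$. On the circular part, $\rho\ge q$. Since $\rho(t)\le6q$, inequality (9) yields
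$$|\Phi(t)|\le\frac{\eta}{2\rho(t)}+\frac{4\eta}q\le\frac{25\eta}{\rho(t)} .$$

The set $\Sigma$ has at most $2m$ points. For every $1$-Lipschitz $h$, integration by parts gives
$$|h(J_+)_{uv}-h(J_-)_{uv}|\le\int|\Phi|\le4m\int_0^{6q}\min\Big(2,\frac{25\eta}r\Big)dr\le4m\eta\Big(2+25\ln\frac{6q}\eta\Big).$$
Here $\ln(6q/\eta)=O(m^2)$ and $\eta=(256/(c\sqrt q))^m$. The right side is therefore at most $(C/\sqrt q)^m$. $\square$

## E. Proof of Theorems 3.1, 3.3 and their corollaries

Let $q$ be the largest odd power of $2$ with $3q\le d$, so that $q>d/12$. Put $\ell=\lceil\log N\rceil$ and $L=\ell^2$. Let $N_0=N$ for Theorem 3.1 and $N_0=N/2$ for Theorem 3.3, and put $B=\lfloor N_0/(Lq)\rfloor$.

If $d_0$ is large, then so are $q$ and $N$, and
$$q\le\frac N{3\log^3N}\le\frac N{2\ell^3}.$$
Thus $B\ge\ell$. Also $m\le N\le2^\ell$, so Proposition 5.2 applies.

Fix sets $A_{\alpha,i}$ for which its conclusion holds. Build $\mathcal G_\pm$ for Theorem 3.1 and $\mathcal G'_\pm$ for Theorem 3.3, and add isolated nodes to reach $N$ nodes. Call the resulting adjacency matrices $S,\hat S$. The maximum degree is at most $3q\le d$. By Proposition 5.1 and (5), the graphs are not cospectral.

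Let $h$ be $1$-Lipschitz. By Proposition 5.1, each diagonal entry of $h(S)-h(\hat S)$ is a combination of at most $q^2$ entries of $h(J_+)-h(J_-)$. These entries lie within one cell, and the coefficients are at most $1/q$ in absolute value. Hence
$$\|\operatorname{diag}h(S)-\operatorname{diag}h(\hat S)\|_1\le Nq\,(C/\sqrt q)^m .$$
Moreover, $0\le N_0-m\le Lq+BL\le N/\ell+N/q$, so $q^{N_0-m}\le4^N$. After enlarging $C$,
$$\|\operatorname{diag}h(S)-\operatorname{diag}h(\hat S)\|_1\le(C/\sqrt d)^{N_0}.\tag{10}$$

**Theorem 3.1.** The upper bound is (10), and $\operatorname{dist}\le\operatorname{mar}$ by Theorem 2.2. The cells, together with the set of added nodes, form an equitable partition with the same sizes and degrees in both graphs. The graphs are therefore WL-indistinguishable. $\square$

**Corollary 3.2.** Use Theorem 2.2 with $d=N$ and Theorem 3.1 with $d=\lfloor N/\log^3N\rfloor$. $\square$

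**Theorem 3.3.** Exchanging the sheets, while fixing the added nodes, is an automorphism of both graphs. The feature matrices $Y,\hat Y$ of (1) are therefore even under this exchange.

Under (E4′), a node $(\alpha,L,x,a)$ is adjacent to exactly one of the two nodes $(\alpha+1,1,y,\pm1)$ for each $y$, whatever the sign $\varepsilon_\alpha$. The same holds in the other direction. For an even signal, each node thus receives the same multiset of neighboring values in both graphs.

By induction over the layers, $\Psi$ keeps node signals even and computes the same function of them on both graphs. In particular, $\phi(\hat{\mathcal G})=\Psi(\hat Y;\mathcal G)$. By (10),
$$\|\phi(\mathcal G)-\phi(\hat{\mathcal G})\|_1\le\operatorname{Lip}(\Psi)\,\|Y-\hat Y\|_1\le\Gamma\,(C/\sqrt d)^{N/2}.\qquad\square$$

**Corollary 3.4.** Two numbers $y,\hat y$ are rounded differently with probability at most $2^\kappa|y-\hat y|$. By (10) and a union bound, the rounded feature matrices coincide with the stated probability. They are still even, so every $\Psi$ gives the same output on both graphs. $\square$
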